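# The Price of Continuity in Sparse Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by the kinetic energy plus (KEP) penalty, whose thresholding operator was recommended for its continuity, we determine how accurate a Lipschitz continuous sparse estimator can be. Consider $k$-sparse linear regression with $p$ features, and put $\nu=\sqrt{2\log(p/k)}$. We prove that, on every standardized design, an estimator that is $L$-Lipschitz in the response has maximum risk at least $k\{\nu^2-2m_L\nu-6\log\nu+c_L-o(1)\}$, with explicit constants $m_L$ and $c_L$. An estimator based on the MCP penalty attains all four terms on nearly isometric designs, including designs with far more features than samples. The KEP operator does not attain them. Moreover, under its best continuous tuning, KEP obtains exactly the fraction $1/\sqrt2$ of the largest possible second-order improvement over the lasso. Additionally, we show that $L$-Lipschitz continuity multiplies the signal strength needed for the oracle risk by exactly $L/(L-1)$.

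**Keywords:** minimax lower bounds, kinetic energy plus penalties, MCP, Lipschitz continuity, stability

## 1. Introduction

A sparse estimator should be accurate, and it should not react violently to a small change in the data. Subset selection fails the second requirement (Breiman, 1996), while the lasso (Tibshirani, 1996) meets it at the cost of bias. Fan and Li (2001) therefore asked for penalties that combine sparsity, unbiasedness and continuity. Examples include SCAD, MCP (Zhang, 2010) and the KEP penalty of Zhang, Zhao, Shen and Zhou (2013).

On one hand, continuity costs nothing to first order. For orthonormal designs the minimax risk per nonzero coefficient is asymptotic to $\nu^2=2\log(p/k)$, and soft thresholding attains it (Donoho et al., 1992; Donoho and Johnstone, 1994). So do other Lipschitz thresholding rules (Jiang and Zhang, 2013), and so does SLOPE on Gaussian designs (Su and Candès, 2016). On the other hand, the rules differ at the next order. In the orthonormal case the minimax risk is $\nu^2-(2+o(1))\nu\sqrt{2\log\nu}$. Hard thresholding attains this value and soft thresholding does not (Johnstone, 1994; Guo, Weng and Maleki, 2022).

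Our starting point is the work of Zhang et al. (2013). They preferred KEP to the $\ell_{1/2}$ penalty because its operator can be continuous, and they noted that it stays continuous at the parameter value where MCP jumps. They also observed that their conditions for the oracle property force the operator to be discontinuous. This leaves two issues. First, the accuracy lost by insisting on continuity has not been quantified. Second, it is not known which penalty loses least.

We settle both issues for the maximum squared-error risk. Our lower bounds cover all estimators with a given Lipschitz constant $L$, whether or not they are separable or come from a penalty, and they hold on every standardized design. For fixed $L$ we find the minimax risk up to a vanishing additive error per coefficient, and we show that MCP attains it. For growing $L$ we find the second-order term. We then compute the best risk available to KEP, and the signal strength at which a Lipschitz estimator can match the oracle. To our knowledge, even the unconstrained second-order term was not previously known for designs with $p>n$.

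Several earlier works are close to ours. The MCP operator is the firm shrinkage rule of Gao and Bruce (1997), whose minimax tuning was studied numerically there and by Donoho, Johnstone and Montanari (2013). Zhang (2010) showed that MCP has the least concavity among penalties with given thresholds for selection and unbiasedness. That is a property of the scalar penalty, and it gives no risk bound for other estimators. Celentano and Montanari (2022) used nonexpansiveness of proximal maps to obtain lower bounds for convex penalties at proportional sparsity. Chakraborty, Luo and Barber (2026) studied minimax estimation under a different constraint, stability to the replacement of one observation.

Section 2 fixes the setting. Section 3 gives the minimax risk under a Lipschitz constraint, Section 4 compares KEP with MCP, and Section 5 treats the oracle property. Section 6 concludes. All proofs are in the appendices.

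## 2. Problem Formulations

We observe
$$y=Xb+\xi,\qquad \xi\sim N(0,I_n),\qquad \|b\|_0\le k,$$
where the columns $x_1,\dots,x_p$ of $X$ have length one. Unit noise variance is no restriction, because rescaling $y$ and $b$ together does not change Lipschitz constants. All limits are taken with
$$p/k\to\infty,\qquad k\ge\log^3(p/k),\qquad \nu:=\sqrt{2\log(p/k)}.$$

The maximum risk per coefficient of an estimator $\hat b:\mathbb R^n\to\mathbb R^p$ is
$$R(\hat b)=\frac1k\sup_{\|b\|_0\le k}\mathbb E\|\hat b(y)-b\|_2^2 .$$
We call $\hat b$ *$L$-Lipschitz* if $\|\hat b(y)-\hat b(y')\|_2\le L\|y-y'\|_2$ for all $y,y'$. We write $R_L$ for the infimum of $R(\hat b)$ over these estimators.

The general lower bounds need no further assumption on $X$. The upper bounds use the restricted isometry condition
$$\delta:=\max_{|J|\le \ell}\|X_J^TX_J-I\|_{\rm op}=o(\nu^{-3}),\qquad \ell=\lceil k\nu^3\rceil. \tag{RI}$$
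Orthonormal designs have $\delta=0$. Gaussian designs with normalized columns have $\delta=O(\sqrt{\ell\log(ep/\ell)/n})$ with probability tending to one (Baraniuk et al., 2008). Hence they satisfy (RI) once $n\ge k\log^6(p/k)$.

The KEP penalty is $\Psi(t)=\frac\eta\alpha(\sqrt{1+2\alpha t}-1)$. Its operator $S^{\rm KEP}(z)$ minimizes $\frac12(z-\beta)^2+\Psi(|\beta|)$ over $\beta$. For $\eta\alpha\le1$ this operator is odd and continuous, and it vanishes on $[-\eta,\eta]$. For $z>\eta$ it is then the positive root $\beta$ of
$$z=\beta+\eta(1+2\alpha\beta)^{-1/2}. \tag{1}$$
In the parametrization of Zhang et al. (2013), the MCP operator for $\eta\alpha<1$ is
$$S^{\rm MCP}(z)=\operatorname{sgn}(z)\min\{|z|,\;L(|z|-\eta)_+\},\qquad L=\frac1{1-\eta\alpha}. \tag{2}$$
We call $L$ its slope. When $\eta\alpha<1$, both operators have Lipschitz constant exactly $L$. On an orthonormal design the penalized estimators apply these operators to the coordinates of $X^Ty$.

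We address three questions.

1. What is $R_L$, and how large must $L$ be before the constraint is harmless?
2. How close to the optimum can a continuous KEP operator come?
3. When can a Lipschitz estimator match the oracle that knows the support?

## 3. Sparse Estimation Under a Lipschitz Constraint

Let $Z$ be standard normal, with density $\phi$ and upper tail $\bar\Phi$. For $L>1$ define
$$a_L=\bar\Phi^{-1}(1/L),\qquad W_L=a_L+L(Z-a_L)_+,$$
and put $W_1=Z$. Set
$$m_L=\mathbb EW_L,\qquad c_L=2+\log(2L^4/\pi)+\mathbb EW_L^2 .$$
Thus $m_1=0$, and for $L>1$ we have $m_L=L\phi(a_L)=\mathbb E(Z\mid Z>a_L)$. Finally, let
$$\mathcal R_L(\nu)=\nu^2-2m_L\nu-6\log\nu+c_L,\qquad \lambda_L^2=\nu^2-6\log\nu+\log(2L^4/\pi).$$

### 3.1 Fixed Lipschitz Constants

**Theorem 1.** *Fix $L\ge1$.*

*(i) On every design, $R_L\ge\mathcal R_L(\nu)-o(1)$.*

*(ii) On orthonormal designs, $R_L=\mathcal R_L(\nu)+o(1)$. This value is attained by the MCP operator with threshold $\eta=\lambda_L$ and slope $L$.*

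*(iii) If $L>1$ and (RI) holds, then again $R_L=\mathcal R_L(\nu)+o(1)$. This value is attained by an estimator that, with probability at least $1-e^{-k}$, is a fixed point of coordinate descent for MCP.*

**Remarks.** For example,
$$R_2=\nu^2-\sqrt{8/\pi}\,\nu-6\log\nu+4+\log(32/\pi)+o(1).$$

The constant $m_L$ arises as follows. A good rule must be nearly zero below $\nu$, and above $\nu$ it can rise with slope at most $L$. A signal of size $\nu-u$ therefore has bias at least about $\nu-\{u+L\,\mathbb E(Z-u)_+\}$. The minimum of the braces over $u$ is $m_L$. This is the variational formula for conditional value-at-risk (Rockafellar and Uryasev, 2000).

Suppose the design is orthonormal and $P$ is any fixed penalty, separable or not, for which $P+\frac\theta2\|\cdot\|_2^2$ is convex with $0\le\theta<1$. The penalized estimator is then $1/(1-\theta)$-Lipschitz. Thus MCP has the smallest maximum risk, up to $o(1)$, among all penalties of the same concavity. Taking $\theta=0$ shows that no convex penalty, including SLOPE, improves on the best-tuned lasso by more than $o(1)$.

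### 3.2 Growing Lipschitz Constants

For growing $L$, the lower bound only needs control of the *sensitivity*
$$\Delta(\hat b)=\sup_{\|y-y'\|_2\le1}\|\hat b(y)-\hat b(y')\|_\infty,$$
which is at most the Lipschitz constant.

**Theorem 2.** *Let $L\to\infty$, where $L=\infty$ is allowed, and put $\Lambda=\min(L,\nu)$.*

*(i) On every design, every estimator with $\Delta(\hat b)\le L$ satisfies*
$$R(\hat b)\ge\nu^2-2\nu\sqrt{2\log\Lambda}-o(\nu).$$

*(ii) Under (RI), $R_L=\nu^2-2\nu\sqrt{2\log\Lambda}+o(\nu)$. On orthonormal designs this is attained by an MCP operator of slope $\Lambda$.*

**Remarks.** The case $L=\infty$ extends the known second-order minimax risk to all designs satisfying (RI). For $0<s\le1$, a Lipschitz constant $\nu^s$ yields the fraction $\sqrt s$ of the optimal second-order term. In particular, for every second-order minimax estimator there is a perturbation of $y$ of length at most one that moves a single coefficient by at least $\nu^{1-o(1)}$.

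## 4. Risk Relationships Between KEP and MCP

At $\eta\alpha=1$ the KEP operator is still continuous and has infinite slope at its threshold. One might therefore expect it to be as accurate as hard thresholding. The next theorem shows that it is not.

**Theorem 3.** *Let the design be orthonormal.*

*(i) Fix $L>1$ and impose $\eta\alpha=1-1/L$. Over deterministic $\eta$,*
$$\inf_\eta R(S^{\rm KEP})=\mathcal R_L(\nu)+3L(L-1)^2\,\mathbb E(Z-a_L)_+^2+o(1).$$

*(ii) Allow every measurable choice of $(\eta,\alpha)$ with $\eta\alpha\le1$, which may depend on $y$ and even on $b$. Then*
$$\inf R(S^{\rm KEP})=\nu^2-2\nu\sqrt{\log\nu}+o(\nu).$$
*A deterministic choice with $\eta\alpha=1$ attains this value.*

*(iii) If $\eta\alpha$ is a fixed number greater than one, so that the operator jumps, then*
$$\inf_\eta R(S^{\rm KEP})=\nu^2-2\nu\sqrt{2\log\nu}+o(\nu).$$

**Remarks.** By (i), KEP is strictly worse than MCP at every common Lipschitz constant $L>1$. At $L=2$ the excess is three times the noise variance for each nonzero coefficient.

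By (ii), no tuning method, including cross validation, lets a continuous KEP operator obtain more than $1/\sqrt2$ of the optimal second-order term. Continuous MCP operators obtain all of it, by Theorem 2. The reason is that at $\eta\alpha=1$ the KEP operator leaves zero like $\sqrt{2\eta(z-\eta)/3}$, so its sensitivity is only of order $\sqrt\nu$.

For $\eta\alpha>1$, the closed form in Zhang et al. (2013) returns the largest stationary point, which near its threshold is not the global minimizer. Part (iii) holds for both rules.

## 5. Oracle Properties

Let $R_{L,\gamma}$ be defined like $R_L$, with the supremum restricted to vectors whose nonzero entries have magnitude at least $\gamma\nu$. Under (RI), least squares on the true support has maximum risk $1+o(1)$ per coefficient. Without a continuity constraint, this risk is attainable on orthonormal designs for every $\gamma>1$ (see Ndaoud, 2019). Here Lipschitz continuity has a first-order cost.

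**Theorem 4.** *Fix $L>1$ and $\gamma\ge1$.*

*(i) If $\gamma<L/(L-1)$, then on every design*
$$R_{L,\gamma}\ge(1-o(1))\{L-(L-1)\gamma\}^2\nu^2,$$
*with asymptotic equality under (RI).*

*(ii) If $\gamma>L/(L-1)$ and (RI) holds, then $R_{L,\gamma}\le1+o(1)$.*

Thus the tension between continuity and the oracle property noticed by Zhang et al. (2013) is present for all estimators. For $1<\gamma<L/(L-1)$, hard thresholding matches the oracle on orthonormal designs, while every $L$-Lipschitz estimator loses a factor of order $\log(p/k)$.

## 6. Conclusion

We have determined the minimax risk of Lipschitz sparse estimators. For a fixed Lipschitz constant, MCP is optimal through the constant term and KEP is not. Over its whole continuous range, KEP reaches exactly $1/\sqrt2$ of the optimal second-order gain.

These results are asymptotic and concern the maximum risk, so they do not predict the ranking of the penalties on a particular dataset. Our upper bounds use the value of $k$. On non-orthonormal designs they also use a Lipschitz extension outside a set of high probability. We do not know whether one $L$-Lipschitz estimator attains $\mathcal R_L(\nu)$ for all $k$ at once.

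## Appendix A. Three Lemmas

Put $\tau^2=\nu^2-12\log\nu$. We repeatedly use
$$\int_0^\infty t^i\phi(\lambda+t)\,dt\sim\frac{i!\,\phi(\lambda)}{\lambda^{i+1}}\quad(\lambda\to\infty),\qquad \frac pk\phi(\lambda_L)=\frac{\nu^3}{2L^2},\qquad \frac pk\phi(\tau)=\frac{\nu^6}{\sqrt{2\pi}}. \tag{3}$$
We also use $\mathbb E(Z-A)_+\le\bar\Phi(A)\le\phi(A)/A$ for $A\ge1$. Inequalities are asserted for all sufficiently large $\nu$.

The first lemma reduces lower bounds to one dimension, using the classical sparse three-point prior. Put $\epsilon=(1-\nu^{-5/2})k/p$ and $N=2(1-\epsilon)/\epsilon\sim2p/k$. For $\mu>0$ define
$$H_\mu(g)=N\int_0^\infty g^2\phi+\mathbb E\{\mu-g(\mu+Z)\}^2 .$$

**Lemma 5.** *Let $\mathcal G$ be a class of measurable functions that is closed under $g\mapsto-g(-\,\cdot)$ and contains all the maps $z\mapsto\hat b_j(y_0+zx_j)$.*

*(i) The maximum of $k^{-1}\mathbb E\|\hat b-b\|_2^2$ over $k$-sparse $b\in\{0,\pm\mu\}^p$ is at least $(1-O(\nu^{-5/2}))\inf_{\mathcal G}H_\mu$.*

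*(ii) If $H_\mu(g)\le\nu^2$, then $\int_0^\tau g^2=O(\nu^{-4})$. In particular, $|g(z_0)|\le1$ for some $z_0\in[\tau-1,\tau]$.*

**Proof.** Let $\pi$ put mass $1-\epsilon$ at $0$ and $\epsilon/2$ at each of $\pm\mu$. Draw $b$ from $\pi^{\otimes p}$ conditioned on $\|b\|_0\le k$.

The event $E_j=\{\|b_{-j}\|_0<k\}$ implies $\|b\|_0\le k$, so the conditioning does not decrease its probability. Chernoff's bound and $k\ge\nu^6/8$ give
$$\Pr(E_j)\ge1-e^{-k\nu^{-5}/2}\ge1-e^{-\nu/16}.$$

Condition on $b_{-j}$ and on the component of $\xi$ orthogonal to $x_j$. On $E_j$, the coordinate $b_j$ has law $\pi$. Moreover, $y=y_0+zx_j$, where $y_0$ is fixed and $z\sim N(b_j,1)$. Hence $\hat b_j=g(z)$ for some $g\in\mathcal G$, and its conditional Bayes risk is
$$\tfrac\epsilon2\{H_\mu(g)+H_\mu(-g(-\,\cdot))\}.$$
Summing over $j$ proves (i). Part (ii) follows from $N\phi(\tau)\int_0^\tau g^2\le H_\mu(g)$ and (3). ∎

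Call $S$ a *rule with threshold $\lambda$* if it is odd, vanishes on $[-\lambda,\lambda]$, and satisfies
$$S(\lambda+t)=t+G(t)\qquad(t>0)$$
for a nondecreasing function $G$ with values in $[0,\lambda]$. The MCP operator is such a rule, and so is the continuous KEP operator by (1). Write $\varrho(\mu)=\mathbb E\{S(\mu+Z)-\mu\}^2$. On an orthonormal design,
$$R(S)=\sup_{\mu\ge0}\varrho(\mu)+(p/k-1)\varrho(0). \tag{4}$$

**Lemma 6.** *Let $S$ be a rule with threshold $\lambda\to\infty$.*

*(i) Suppose that, for fixed $L>1$ and $\kappa\ge0$,*
$$G(t)=(L-1)t-\kappa t^2/\lambda+O((t+t^3)/\lambda^2)$$
*uniformly in $t>0$. Then $\varrho(0)\sim4L^2\phi(\lambda)/\lambda^3$, and*
$$\sup_\mu\varrho(\mu)=\lambda^2-2m_L\lambda+\mathbb EW_L^2+2\kappa\,\mathbb E(Z-a_L)_+^2+o(1).$$

*(ii) Let $\lambda^2=\nu^2+2\log\nu$ and $\Lambda\to\infty$ with $\Lambda\le\nu$. Suppose that $G(t)\ge c\Lambda t$ on $(0,1]$ for a constant $c>0$. Then (4) is at most $\nu^2-2\nu\sqrt{2\log\Lambda}+o(\nu)$.*

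**Proof.** For $\mu\ge0$ and $t>0$ we have
$$\varrho(\mu)\le1+\mu^2,\qquad \varrho(\mu)\le(\lambda+1)^2-\lambda G(t)\bar\Phi(\lambda+t-\mu). \tag{5}$$
The first bound holds because $S(z)$ lies between $0$ and $z$. For the second, write the error as $Z-B$, where $B=z-S(z)$ and $z=\mu+Z$. Then $|B|\le\lambda$ always, and $B^2\le\lambda^2-\lambda G(t)$ when $z\ge\lambda+t$.

(i) The formula for $\varrho(0)$ follows from (3). Fix $u_0>\max(|a_L|,m_L)$ with $(L-1)u_0>4m_L+4$. Apply the first bound in (5) for $\mu\le\lambda-u_0$, and the second with $t=u_0$ for $\mu\ge\lambda+u_0$. In both cases $\varrho(\mu)\le\lambda^2-(2m_L+c')\lambda$ for a constant $c'>0$.

Now let $\mu=\lambda-u$ with $|u|\le u_0$, and put $V_u=u+L(Z-u)_+$. The event $\mu+Z<-\lambda$ contributes $o(1)$. Outside it,
$$\mu-S(\mu+Z)=\lambda-V_u+\kappa(Z-u)_+^2/\lambda+O((1+|Z|^3)/\lambda^2).$$
Hence, uniformly in $u$,
$$\varrho(\lambda-u)=\lambda^2-2\lambda\,\mathbb EV_u+\mathbb EV_u^2+2\kappa\,\mathbb E(Z-u)_+^2+o(1).$$
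The function $\mathbb EV_u$ has derivative $1-L\bar\Phi(u)$, so it has the unique minimizer $a_L$ and the minimum $m_L$. Near-maximizers of $\varrho(\lambda-u)$ therefore tend to $a_L$. The remaining terms are continuous in $u$, which proves the claim.

(ii) We have $(p/k)\varrho(0)\le(p/k)\mathbb E(Z^2;|Z|>\lambda)=O(1)$. Put $A=\sqrt{2\log\Lambda}$ and fix $t\in(0,1]$. If $\mu\le\lambda-A+2t$, the first bound in (5) gives
$$\varrho(\mu)\le\nu^2-2\nu A+4t\nu+O(\log\nu).$$
Otherwise,
$$G(t)\bar\Phi(\lambda+t-\mu)\ge ct\Lambda\bar\Phi(A-t)\asymp e^{tA}/A.$$
This eventually exceeds $2A+3$, so the second bound gives $\varrho(\mu)\le\lambda^2-2\lambda A$. Since $t$ is arbitrary, the claim follows. ∎

The last lemma transfers upper bounds to non-orthonormal designs. It uses a contraction argument familiar from iterative thresholding (Blumensath and Davies, 2009). It also uses Kirszbraun's theorem: a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant. Cohen et al. (2022) used that theorem to build stable decoders.

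**Lemma 7.** *Assume (RI). Let $L_0\le\nu$ and $L'=L_0/\{1+(L_0+1)\delta\}\ge1$. Let $S$ be an $L'$-Lipschitz rule with threshold $\lambda$, where $\nu^2-6\log\nu-1\le\lambda^2\le2\nu^2$. Then there is an $L_0$-Lipschitz estimator such that, uniformly over $k$-sparse $b$,*
$$\mathbb E\|\hat b-b\|_2^2\le\sum_{j=1}^p\varrho(b_j)+o(k).$$
*With probability at least $1-e^{-k}$ it is a fixed point of $T_y(\beta)=S(\beta+X^T(y-X\beta))$, and hence of coordinate descent with the operator $S$.*

**Proof.** Let $\beta$ and $\beta'$ be fixed points of $T_y$ and $T_{y'}$, each with at most $\ell/4$ nonzero entries. Restricting to the union of their supports gives
$$\|\beta-\beta'\|_2\le L'\{\delta\|\beta-\beta'\|_2+(1+\delta)\|y-y'\|_2\}.$$
Equivalently, $\|\beta-\beta'\|_2\le L_0\|y-y'\|_2$. Thus such a fixed point is unique, and it is $L_0$-Lipschitz on the set of responses for which it exists. Let $\hat b$ be a Kirszbraun extension of this map.

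Put $w=X^T\xi$, whose coordinates are standard normal, and
$$F(\xi)=\max_{|J|\le\ell}\Big\{\sum_{j\in J}(|w_j|-\lambda+2/\nu)_+^2\Big\}^{1/2}.$$
The function $F$ is 2-Lipschitz by (RI), and $\mathbb EF^2=O(k)$ by (3). By Gaussian concentration, there is a constant $C$ such that $\mathcal K=\{F\le C\sqrt k\}$ has probability at least $1-e^{-k}$.

Let $\xi\in\mathcal K$. Since $C^2k\nu^2+1\le\ell$, at most $C^2k\nu^2$ indices have $|w_j|>\lambda-1/\nu$. Moreover,
$$|S(b_j+w_j)-b_j|\le2\lambda\,1\{b_j\ne0\}+L'(|w_j|-\lambda)_+ .$$
Hence $\|S(b+w)-b\|_2\le C_1\nu\sqrt k$ for a constant $C_1$. Consider the closed set
$$\mathcal B=\{\beta:\ \|\beta\|_0\le\ell/4,\ \|\beta-b\|_2\le2C_1\nu\sqrt k\}.$$

We have $T_y(\beta)=S(b+w+h)$ with $h=(I-X^TX)(\beta-b)$. For $\beta\in\mathcal B$, any $k$ coordinates of $h$ have Euclidean norm at most $\delta\|\beta-b\|_2=o(\sqrt k/\nu)$. So fewer than $k$ coordinates of $h$ exceed $1/\nu$ in magnitude, and
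$$\|T_y(\beta)\|_0\le2k+C^2k\nu^2\le\ell/4.$$
For $\beta,\beta'\in\mathcal B$, apply (RI) to the union of the supports of $\beta$, $\beta'$, $T_y(\beta)$ and $T_y(\beta')$. This gives
$$\|T_y(\beta)-T_y(\beta')\|_2\le L'\delta\|\beta-\beta'\|_2 .$$
Since $T_y(b)=S(b+w)$ and $L'\delta=o(\nu^{-2})$, the map $T_y$ is a contraction of $\mathcal B$ into itself. Its fixed point is $\hat b(y)$, and
$$\|\hat b-b\|_2^2\le(1-L'\delta)^{-2}\|S(b+w)-b\|_2^2\le\|S(b+w)-b\|_2^2+o(k).$$
The expectation of $\|S(b+w)-b\|_2^2$ is $\sum_j\varrho(b_j)$.

For $\xi\notin\mathcal K$, Lipschitz continuity gives
$$\|\hat b-b\|_2\le2C_1\nu\sqrt k+\nu\operatorname{dist}(\xi,\mathcal K).$$
Gaussian concentration gives $\mathbb E\operatorname{dist}(\xi,\mathcal K)^2=O(1)$. This event therefore contributes $O(\nu^2ke^{-k}+\nu^2)=o(k)$. ∎

## Appendix B. The Proof of Theorem 1

**Part (i).** Put $\lambda=\lambda_L$. Let $a=a_L$ if $L>1$, and $a=-\nu$ if $L=1$. Define
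$$\mu=\lambda-a,\qquad g_0(z)=L(z-\lambda)_+,\qquad W=a+L(Z-a)_+ .$$
Then $\mu-g_0(\mu+Z)=\lambda-W$. Since $\lambda=\nu+o(1)$,
$$2+\mathbb E(\lambda-W)^2=\mathcal R_L(\nu)+o(1).$$
By Lemma 5, it suffices to prove $H_\mu(g)\ge2+\mathbb E(\lambda-W)^2-o(1)$ uniformly over $L$-Lipschitz $g$.

Write $d=g-g_0$. On $[0,\lambda+\mu/L]$ use
$$(\mu-g)^2\ge(\mu-g_0)^2-2(\mu-g_0)d,$$
and elsewhere use $(\mu-g)^2\ge0$. The complement of this interval contributes $o(1)$ to $\mathbb E(\lambda-W)^2$. Therefore
$$H_\mu(g)\ge\mathbb E(\lambda-W)^2+I_1+I_2-o(1), \tag{6}$$
where
$$I_1=\int_0^\lambda\{Ng(z)^2\phi(z)-2\mu g(z)\phi(z-\mu)\}\,dz,$$
$$I_2=N\int_\lambda^\infty g^2\phi-2\int_\lambda^\infty d(z)\,(\mu-g_0(z))_+\,\phi(z-\mu)\,dz .$$

By (3), $N\phi(\lambda)\sim\lambda^3/L^2$. Minimizing the integrand of $I_1$ pointwise gives
$$I_1\ge-\frac{\mu^2}N\int_0^\lambda\frac{dz}{\phi(z)}\ge-\frac{2\mu^2}{N\lambda\phi(\lambda)}=-O(\nu^{-2}).$$

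To bound $I_2$, define
$$M=\int_\lambda^\infty(\mu-g_0)_+\phi(z-\mu)\,dz\sim\frac\lambda L,$$
$$M_0=\int g_0\phi\sim\frac{L\phi(\lambda)}{\lambda^2},\qquad Q=\int g_0^2\phi\sim\frac{2L^2\phi(\lambda)}{\lambda^3}.$$
Let $\zeta$ and $\zeta_0$ be independent variables on $[\lambda,\infty)$, with densities $(\mu-g_0)_+\phi(\cdot-\mu)/M$ and $g_0\phi/M_0$. The density of $\zeta$ is $O(1)$, so (3) gives
$$\mathbb E(\zeta_0-\zeta)_+=O(\mathbb E(\zeta_0-\lambda)^2)=O(\nu^{-2}).$$

We now use the constraint. Because $g$ is $L$-Lipschitz, $d$ is nonincreasing and $2L$-Lipschitz on $[\lambda,\infty)$. Hence $d(\zeta)\le d(\zeta_0)+2L(\zeta_0-\zeta)_+$. With $x=Q^{-1}\int d\,g_0\phi$, this gives
$$\mathbb E\,d(\zeta)\le xQ/M_0+O(\nu^{-2}).$$
By the Cauchy–Schwarz inequality,
$$\int_\lambda^\infty g^2\phi\ge Q^{-1}\Big(\int gg_0\phi\Big)^2=Q(1+x)^2.$$
Put $D_1=NQ$ and $D_2=MQ/M_0$. Both tend to $2$, so
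$$I_2\ge D_1(1+x)^2-2D_2x-O(\nu^{-1})\ge2D_2-D_2^2/D_1-O(\nu^{-1})=2-o(1).$$
None of the error terms depends on $g$. Substitution in (6) proves (i).

**Parts (ii) and (iii).** Let $L>1$, and take the MCP operator with threshold $\lambda=\lambda_L$ and slope
$$L'=L/\{1+(L+1)\delta\}=L-o(\nu^{-3}).$$
It has $G(t)=\min\{(L'-1)t,\lambda\}$. Since $(v-\lambda)_+\le v^3/\lambda^2$ for $v\ge0$, Lemma 6(i) applies with $\kappa=0$. By (3), $(p/k)\varrho(0)\to2$, so (4) equals $\mathcal R_L(\nu)+o(1)$. When $\delta=0$ this proves (ii) for $L>1$. Lemma 7 with $L_0=L$ proves (iii).

For $L=1$ the operator is soft thresholding, for which $\sup_\mu\varrho(\mu)=1+\lambda^2$ (Donoho and Johnstone, 1994). Again $(p/k)\varrho(0)\to2$ by (3), and (4) equals $\mathcal R_1(\nu)+o(1)$. ∎

## Appendix C. The Proof of Theorem 2

**Part (i).** Put $A=\sqrt{2\log\Lambda}$ and $\mu=\tau-A$. Apply Lemma 5 to the class of functions with $|g(s)-g(t)|\le L$ whenever $|s-t|\le1$. We may assume $H_\mu(g)\le\nu^2$.

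Taking steps of length at most one from the point $z_0$ of Lemma 5(ii), and using $\mu\le\nu$, we obtain
$$\min\{|g(z)|,\mu\}\le\Lambda(3+z-\tau)\qquad(z\ge\tau).$$
Split the line at $0$ and $\tau$, and use the Cauchy–Schwarz inequality on $[0,\tau]$. Since $\Lambda\bar\Phi(A)\le1/A\to0$,
$$\mathbb E\min\{|g(\mu+Z)|,\mu\}\le\mu\bar\Phi(\mu)+O(\nu^{-2})+4\Lambda\bar\Phi(A)=o(1).$$
Now $(\mu-g)^2\ge\mu^2-2\mu\min(|g|,\mu)$. Hence
$$H_\mu(g)\ge\mu^2-o(\nu)=\nu^2-2\nu A-o(\nu).$$

**Part (ii).** Take the MCP operator with $\lambda^2=\nu^2+2\log\nu$ and slope $\Lambda/\{1+(\Lambda+1)\delta\}$. It has $G(t)\ge\Lambda t/2$ on $(0,1]$. Apply Lemma 6(ii), and then Lemma 7 with $L_0=\Lambda$. ∎

## Appendix D. The Proof of Theorem 3

**Part (i).** Put $\theta=1-1/L$. By (1), $S^{\rm KEP}(\eta+t)=\eta\psi(t/\eta)$, where $\psi=\psi(v)$ solves
$$v=\psi-1+(1+2\theta\psi)^{-1/2}=\psi/L+\tfrac32\theta^2\psi^2+O(\psi^3).$$
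Hence $\psi(v)=Lv-\kappa v^2+O(v^3)$ with $\kappa=\frac32L(L-1)^2$. The remainder bound holds for all $v\ge0$, because $0\le\psi(v)\le Lv$. Thus Lemma 6(i) applies whenever $\eta\to\infty$.

We have $|S^{\rm KEP}(z)|\ge(|z|-\eta)_+$. If $\eta\le\tau$, then (3) shows that (4) is at least of order $\nu^3$. So assume $\eta>\tau$, and write $\eta^2=\lambda_L^2+x$.

If $x\le\sqrt\nu$, then $\eta=\lambda_L+o(1)$, and (4) equals
$$\mathcal R_L(\nu)+2\kappa\,\mathbb E(Z-a_L)_+^2+\{x-2+(2+o(1))e^{-x/2}\}+o(1).$$
The braces are at least $-o(1)$, and they equal $o(1)$ at $x=0$. If $x>\sqrt\nu$, then $\eta^2-2m_L\eta$ exceeds its value at $\lambda_L$ by an amount tending to infinity. Such $\eta$ are therefore worse, which proves (i).

**Part (ii).** Let $\eta\alpha\le1$, $z>\eta$ and $\beta=S^{\rm KEP}(z)$. Since $\sqrt{1+2\alpha\beta}\le1+\beta/\eta$, equation (1) gives
$$z-\eta\ge\frac{\beta^2}{\eta+\beta}\ge\frac{\beta^2}{2z}.$$
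Thus every continuous KEP operator with $\eta\ge\tau$ is bounded above by
$$h(z)=\sqrt{2z(z-\tau)}\ \text{ for } z>\tau,\qquad h(z)=0\ \text{ otherwise}.$$

Put $A=\sqrt{\log\nu}$ and $\mu=\tau-A$. Let the first $k$ entries of $b$ equal $\mu$ and the rest vanish, and put $z=X^Ty$. Define
$$U_1=\sum_{j\le k}(\mu-h(z_j))_+^2,\qquad U_0=\sum_{j>k}(|z_j|-\tau)_+^2 .$$
The loss is at least $U_1$ if $\eta\ge\tau$, and at least $U_0$ if $\eta<\tau$. It is therefore at least $\min(U_0,U_1)$, however the parameters are chosen.

By (3), $\mathbb EU_0\asymp k\nu^3$ and $\operatorname{Var}U_0=O(k\nu)$. Chebyshev's inequality gives $\Pr(U_0<k\nu^2)=O(\nu^{-5})$. Since $U_1\le k\nu^2$, the risk is at least $\mathbb EU_1-o(k)$.

For $t\ge0$ we have $h(\tau+t)\le\sqrt{2\nu}\,(1+t)$. Therefore $\mathbb Eh(\mu+Z)\le2\sqrt{2\nu}\,\bar\Phi(A)=o(1)$, and
$$\mathbb EU_1/k\ge\mu^2-2\mu\,\mathbb Eh(\mu+Z)=\nu^2-2\nu\sqrt{\log\nu}-o(\nu).$$

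For the upper bound take $\eta^2=\nu^2+2\log\nu$ and $\alpha=1/\eta$. For $u\ge0$ we have $(1+u)^{-1/2}\le1-u/2+3u^2/8$. Hence (1) gives $t\le3\beta^2/(2\eta)$ at $z=\eta+t$. It follows that $G(t)\ge(\sqrt{2\eta/3}-1)t$ on $(0,1]$. Apply Lemma 6(ii) with $\Lambda=\sqrt\nu$.

**Part (iii).** The lower bound is Theorem 2(i) with $L=\infty$.

For fixed $\eta\alpha=\theta>1$, the operator has the form $S(z)=\eta S_1(z/\eta)$, with $S_1$ nondecreasing and independent of $\eta$. Its threshold is
$$\lambda=\inf_{\beta>0}\{\beta/2+\Psi(\beta)/\beta\}>0.$$
The expression in braces starts at $\eta$ with derivative $(1-\theta)/2<0$, so $\lambda<\eta$.

For $z>\lambda$ we have $z-S(z)=\Psi'(S(z))$. Thus $G(t)=\lambda-\Psi'(S(\lambda+t))$ is nondecreasing and at most $\lambda$. Moreover, $G(0+)=S(\lambda+)>0$, since otherwise $\lambda=\Psi'(0)=\eta$. By scaling, $G(0+)$ is a fixed multiple of $\lambda$. Choose $\eta$ so that $\lambda^2=\nu^2+2\log\nu$, and apply Lemma 6(ii) with $\Lambda=\nu$.

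The rule returning the largest stationary point satisfies the same stationarity equation and jumps by $\eta(\theta^{2/3}-1)/(2\theta)$. The same argument therefore applies to it. ∎

## Appendix E. The Proof of Theorem 4

For the lower bound in (i), apply Lemma 5 with $\mu=\gamma\nu$. The claimed bound is at most $\nu^2$, so we may assume $H_\mu(g)\le\nu^2$. Lemma 5(ii) and Lipschitz continuity give
$$\mathbb Eg(\mu+Z)\le1+L\,\mathbb E|\mu+Z-z_0|\le L(\gamma-1)\nu+O(1).$$
The bias is therefore at least $\{L-(L-1)\gamma\}\nu-O(1)$. Jensen's inequality gives the bound.

For the upper bounds, take the MCP operator with threshold $\nu$ and slope $L'=L/\{1+(L+1)\delta\}$. By (3), $(p/k)\varrho(0)=O(\nu^{-3})$. By (2),
$$|z-S(z)|\le(L'\nu-(L'-1)|z|)_+ .$$
Hence, for $|\mu|\ge\gamma\nu$,
$$\sqrt{\varrho(\mu)}\le1+\Big[\mathbb E\big(\{L'-(L'-1)\gamma\}\nu+(L'-1)|Z|\big)_+^2\Big]^{1/2}.$$
The right side is $\{L-(L-1)\gamma\}\nu+O(1)$ in case (i), and $1+o(1)$ in case (ii). Lemma 7 with $L_0=L$ completes the proof. ∎
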